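# BYZANTINE-ROBUST FEDERATED CODE GENERATION WITHOUT AN EQUIVALENCE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated inference protects against compromised language models by querying $n$ of them and aggregating the answers. For code, the existing guarantee assumes a sound test of program equivalence, which a backdoor with a rare trigger defeats. We determine what robustness costs without this assumption.

We model a program as a call tree of depth $D$ with $T$ deterministic, side-effect-free procedures, each having one correct input–output behaviour. Each procedure has $n$ generated implementations. At most $f$ of them are arbitrary, and the faulty set may vary between procedures. Let $\Lambda$ be the time budget of the program, with work at depth $j$ weighted by $(n/(n-f))^j$.

For every $f<n$, we give a runtime of expected cost $O(D^2\Lambda\log(1/\delta))$ that errs with probability at most $\delta$ on every input and abstains only if the input can trigger a fault. Conversely, in the random-oracle model, worst-case cost $\Omega(\Lambda)$ is necessary, even for a query-bounded compiler that reads all source code and tests against the ground truth. The optimal cost therefore grows by a factor $n/(n-f)$ per level of calls, against $f+1$ for voting at every call. For $f<n/2$, we attain the same growth rate without abstention. For fixed $n,f,\delta$ and polylogarithmic depth, the worst-case extra price that a runtime pays for never abstaining is $\exp((\log T)^{1/2+o(1)})$.

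## 1 INTRODUCTION

A team that builds a service with open-weight models cannot rule out that one of them was trained to plant vulnerabilities (Hubinger et al., 2024). A natural defence is *federated inference* (Dhasade et al., 2026): request every function from several models and aggregate the candidates. Verified Plurality with Abstention (VPA; Anonymous, 2027) extends this defence from classification to generation. It clusters the candidates with an equivalence oracle and returns a member of a large cluster that a verifier accepts. Its error bound requires the oracle to be *sound*, so that inequivalent programs never share a cluster.

Soundness is what an attacker targets. A program that misbehaves on one secret input passes the tests, joins the correct cluster, and may be returned as its representative. Test-based selection of whole programs (Chen et al., 2023) or of individual functions (Chen et al., 2024) has the same weakness. Consensus sampling (Kalai et al., 2025) needs no equivalence test, but it requires the honest models to give substantial probability to the same strings. Anonymous (2027) lists soundness as the first limitation of VPA and leaves open what can be guaranteed without it.

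The classical alternative is to keep several versions and compare their results at run time (Avižienis, 1985). This has recently been evaluated for generated code (Ron et al., 2026; Nogueira et al., 2026), but it scales poorly to many procedures. If each model makes occasional mistakes, no complete version of a large program is correct. If we vote at every call, the cost multiplies at every level, because two correct versions of a procedure may call a helper on *different arguments*. Fault-tolerant circuits achieve logarithmic overhead (von Neumann, 1956; Pippenger, 1985) because all copies of a gate need the same input values. Independently written procedures lack this property.

Our starting point is that a wrong result can be exposed without computing the right one. Run any one version of the program, and suppose that its result is wrong. Re-execute the top procedure with a correct implementation, while the original version answers its calls. Either the result changes, or one of those calls received a wrong answer, and the argument repeats one level down. Exposing an error thus takes correct implementations along a single call stack, however many procedures the program has.

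The principle that a false claim is either locally inconsistent or rests on a smaller false claim is well known. It underlies algorithmic debugging (Shapiro, 1983), self-testing by downward self-reduction (Blum et al., 1993), sum-check (Lund et al., 1992) and refereed delegation (Canetti et al., 2013). In those settings the local step is trusted. Here it is drawn from a pool that contains faulty code.

Our contributions are as follows. They concern deterministic, side-effect-free procedures, each with a unique correct behaviour and at most $f$ faulty implementations out of $n$.

- We introduce *audited execution*, which needs no equivalence oracle and no verifier. It tolerates any $f<n$ by abstaining, and its cost grows by a factor $n/(n-f)$ per level of calls (Theorem 2.4).
- We prove that this rate is optimal for every call tree. In the random-oracle model, no query-bounded analysis or rewriting of the source code does better in the worst case (Theorem 2.5).
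- For $f<n/2$, we achieve the same rate without abstention, by locating and evicting faulty implementations during the run (Theorem 2.7). This costs an additional factor, and we prove that for some call trees a factor $\exp(\Omega(\sqrt{\log T}))$ is unavoidable for every runtime (Theorem 2.8).

## 2 PROPOSED APPROACH

### 2.1 Problem Statement

We consider a program whose decomposition into procedures is given. Each procedure is one round of federated inference.

**Definition 2.1 (Modular task).** A modular task is a rooted tree $\mathcal T$ of $T$ procedures. Procedure $v$ has a depth $d(v)$, where the root has depth $1$, and $D=\max_v d(v)$. It also has a *specification*, which is a total function $g_v:\mathcal X_v\to\mathcal Z_v$, and an integer *budget* $t_v\ge1$.

An *implementation* of $v$ is a deterministic program without side effects. Given $x\in\mathcal X_v$, it calls each child of $v$ at most once, on adaptively chosen arguments, and returns an element of $\mathcal Z_v$. One *execution* costs $t_v$, excluding the work of answering its calls. An implementation is *right on $x$* if it returns $g_v(x)$ when its calls are answered by the specifications. It is *correct* if it is right on every $x$, and *faulty* otherwise.

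A sandbox enforces these limits and substitutes a default result when they are broken. A helper that is called several times, or from several places, is represented by several nodes. A *library* consists of $n$ implementations of each procedure.

**Definition 2.2 (Runtime).** A runtime is a trusted randomised algorithm that knows the tree and the budgets, but not the specifications. It may execute any implementation on any argument, answer the resulting calls as it wishes, and compare values. Given an input $x$ for the root, it returns a value or abstains ($\perp$). It *errs* if it returns a value other than $g_{\rm root}(x)$. Its *cost* is the total cost of its executions.

A call $(v,x)$ is *quiet* if every implementation of $v$, run on $x$ with true answers, returns $g_v(x)$ and makes only quiet calls. Thus an input is quiet when it cannot trigger a fault. In a library without faults, every input is quiet.

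Fix $1\le f<n$ and put

$$\theta=\frac{n-f}{n},\qquad W=\sum_v t_v,\qquad \Lambda=\sum_v t_v\,\theta^{-d(v)}. \tag{1}$$

An unprotected run costs at most $W$. Comparing $f+1$ implementations at every call costs up to $\sum_v t_v(f+1)^{d(v)}$.

### 2.2 Audited Execution

Algorithm 1 first computes a *base value* with one fixed version of the program. It then audits this value by re-executing randomly chosen implementations, and it audits their calls recursively. Every call is answered by the same fixed version, so an alarm always means that two implementations disagree under base answers.

```
Algorithm 1: Audited Execution with Abstention
Input: active sets A_v (initially [n]); rates a_1, ..., a_D > 0; a_0 = 1

Base(v, x):
    execute the first implementation in A_v on x,
        answering each call (c, x_c) with Base(c, x_c)

Check(v, x):
    z ← Base(v, x);  Audit(v, x, z, 1)
    return z, or ⊥ if an alarm was raised

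Audit(v, x, z, j):
    repeat Poisson(a_j / (θ a_{j-1})) times          ▷ one trial at level j
        draw i uniformly from A_v
        execute i on x, answering each call (c, x_c) with z_c ← Base(c, x_c)
        if the result is not z: raise an alarm at (v, x) and end the check
        for each call (c, x_c) just made: Audit(c, x_c, z_c, j + 1)
```

When $f<n/2$, an alarm can be traced to a faulty implementation, which is then evicted. This follows the idea of player elimination in multi-party computation (Hirt et al., 2000). Restarting the whole program after each eviction would be too expensive, so Algorithm 2 partitions the tree into connected *blocks*. Within a block $U$, Base and Audit act only on the procedures of $U$. A call that leaves $U$ is answered by Eval and is not audited. The active sets persist throughout the computation.

```
Algorithm 2: Audited Execution with Eviction

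Eval(u, x):                                          ▷ u is the top of a block U
    repeat
        run Check(u, x); if there is no alarm, return its value
        Resolve(location of the alarm)

Resolve(v, x):
    execute every i in A_v on x, with base answers
    run Check on every call into U made by these executions
    at the first alarm, say at (v', x'), continue with Resolve(v', x')
    if there is no alarm, keep in A_v only the implementations
        that returned the plurality result
```

### 2.3 Theoretical Analysis

We state our one assumption, then the results with abstention, and then those without it.

**Assumption 2.3 (Bounded faults).** For every procedure, at least $n-f$ implementations are correct. The others are arbitrary and may be coordinated. The faulty set may differ between procedures.

Here $f$ counts both Byzantine outputs and honest mistakes. For example, suppose that in each round $h$ honest models are independently correct with probability at least $p$, as in Anonymous (2027). By Hoeffding's inequality, with probability at least $1-\delta$ every procedure has at least $ph-\sqrt{h\ln(T/\delta)/2}$ correct implementations.

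**Theorem 2.4 (Bounded error with abstention).** *Let Assumption 2.3 hold and let $0<\delta\le1/4$. For suitable rates, Algorithm 1 errs with probability at most $\delta$ on every input, and always returns the true value on quiet inputs. Its expected cost is at most*

$$\min\left\{2D^2\Lambda,\ \ 5(n/f)^2\,\theta^{-D}W\right\}\cdot\ln(1/\delta). \tag{2}$$

*The same holds under the weaker assumption that, for every $v$ and $x$, at least $n-f$ implementations of $v$ are right on $x$.*

The probability is only over coins drawn after the input arrives. The guarantee therefore covers inputs chosen by the author of a backdoor.

One might hope to do better by inspecting the code, for instance with syntactic similarity or symbolic execution. To cover such methods, let programs query a uniformly random permutation $\pi$ of $\{0,1\}^\kappa$, in the forward direction, and a uniformly random Boolean function $H$. Work is measured by queries to $H$, and an implementation of $v$ makes at most $t_v$ of them. A *$q$-query compiler* reads the source code of the whole library and has unlimited computing power. It makes at most $q$ queries in total to $\pi$, $H$ and the true specifications. It then outputs an arbitrary randomised program with access to $\pi$ and $H$.

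**Theorem 2.5 (Optimality).** *Fix any tree, any budgets, $1\le f<n$ and $\kappa$. There are random instances $I_0$ and $(I_v)_{v\in\mathcal T}$, each consisting of uniformly distributed oracles, specifications, a library and an input, with the following properties. The library of $I_0$ has no faults, and each $I_v$ satisfies Assumption 2.3. Suppose that the program produced by a $q$-query compiler returns the true value with probability at least $1-\delta_0$ on $I_0$, and errs with probability at most $\delta$ on each $I_v$. Then its expected work on $I_0$ is at least*

$$\left(1-\delta_0-\delta-q2^{-\kappa}\right)\Lambda. \tag{3}$$

*In particular, (3) with $q=0$ bounds the expected cost of every runtime with these guarantees.*

**Corollary 2.6 (Selection).** *Suppose that a $q$-query compiler either abstains or selects one implementation of each procedure, and abstains with probability at most $\delta_0$ on $I_0$. Then, on some $I_v$, it outputs an incorrect program with probability at least $(1-\delta_0-q2^{-\kappa})(1-\theta^D)$.*

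For a single procedure, $1-\theta^D=f/n$, which is the error of picking a model at random. So VPA cannot improve on that baseline in the worst case, other than by abstaining on fault-free libraries, if its oracles are computed from the code and a bounded number of tests. Hiding a trigger behind a one-way test is a standard device; see Goldwasser et al. (2022) for related constructions. The new content of Theorem 2.5 is the dependence on the call tree.

For fixed $n/f$ and $\delta$, the bounds (2) and (3) match up to a constant whenever a constant fraction of $W$ lies at depth $D$. For a complete binary tree with unit budgets, the optimal cost is

$$\Theta\left(T^{\,1+\log_2(n/(n-f))}\right).$$

In particular, the logarithmic overhead of fault-tolerant circuits is unattainable for such programs.

**Theorem 2.7 (Bounded error without abstention).** *Let Assumption 2.3 hold with $f<n/2$, let $0<\delta\le1/4$, and put $L=D+\ln(nT/\delta)$. With suitable blocks, rates and a cap on total cost, Algorithm 2 returns the true value with probability at least $1-\delta$ on every input. For an absolute constant $C$, its expected cost is at most*

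$$C\,n^2L^5\exp\left(C\sqrt{\ln T\,\ln L}\right)\Lambda. \tag{4}$$

The condition $f<n/2$ is necessary even for one procedure (Anonymous, 2027, Corollary 2.9). The exponential factor in (4) cannot be removed either.

**Theorem 2.8 (The price of never abstaining).** *Fix $1\le f<n/2$. For every sufficiently large $D$, there is a tree of depth $D$ with $T=2^{\Theta(D^2)}$ procedures, and a choice of budgets, with the following property. Every runtime that returns the true value with probability at least $3/4$, for all specifications, inputs and libraries satisfying Assumption 2.3, has worst-case expected cost at least*

$$\frac{(2\theta)^D}{100\,D}\,\Lambda=\exp\left(\Omega\big(\sqrt{\log T}\big)\right)\Lambda. \tag{5}$$

The theorems are proved in Appendix 5.1 and the supporting lemmas in Appendix 5.2.

## 3 DISCUSSION

A sound equivalence oracle that finds $f+1$ agreeing candidates identifies a correct implementation. If it does so for every procedure, the program runs at cost $W$. Without such an oracle, the worst-case cost is $\Lambda$ up to the factor $O(D^2\log(1/\delta))$. The ratio $\Lambda/W$ thus measures what soundness is worth. The two approaches also combine: a helper certified by a sound oracle can be inlined into its caller, and then no longer counts towards the depth.

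**Importance of abstention.** Abstention allows a faulty majority, and it saves computation even under a correct majority. Fix $n$, $f<n/2$ and $\delta$, and consider trees of depth polylogarithmic in $T$. By Theorems 2.4, 2.5, 2.7 and 2.8, the largest ratio between the optimal runtime costs without and with abstention is $\exp((\log T)^{1/2+o(1)})$.

**Limitations.** The decomposition into procedures is trusted. Procedures must be free of side effects and have a unique correct result. Costs are measured against budgets that all implementations must respect, and the runtime's own bookkeeping is not charged.

The lower bounds are worst-case statements. They use faulty sets that vary between procedures: if the same $n-f$ models are correct on every procedure, the whole program can be treated as a single procedure. The instances of Theorem 2.5 contain tables with $n^{d(v)-1}$ entries per implementation, and Theorem 2.8 is proved for runtimes only. Apart from the case noted after Corollary 2.6, we do not determine the lower-order factors exactly. We report no experiments.

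## 4 CONCLUSION

For modular programs with pure, uniquely specified procedures, Byzantine-robust code generation is possible without an equivalence oracle or a verifier. Its worst-case cost grows by a factor $n/(n-f)$ per level of calls. Audited execution attains this rate for every $f<n$ with abstention, and for every $f<n/2$ without it. In the random-oracle model, no query-bounded compiler attains a smaller rate.

## 5 APPENDIX

### 5.1 Proofs of the Main Results

#### Proof of Theorem 2.4

By induction from the leaves, Base returns the true value on quiet calls. Every trial on a quiet call therefore returns the true value and makes only quiet calls. Hence a quiet input raises no alarm.

Put $\lambda=\ln(1/\delta)\ge1$. By Lemma 5.1, the error probability is at most $\delta$ whenever $\sum_j1/a_j\le1/\lambda$. That lemma uses only the weaker assumption. We give two choices of rates, and use whichever has the smaller bound.

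First take $a_j=D\lambda$. By Lemma 5.2, the expected number of executions of $v$ is at most

$$1+D^2\lambda\,\theta^{-d(v)}\le2D^2\lambda\,\theta^{-d(v)}. \tag{6}$$

Next take $a_j=\lambda\,\theta^{-(D-j)/2}/(1-\sqrt\theta)$. A geometric sum gives $\sum_j1/a_j\le1/\lambda$. Since $1-\sqrt\theta\ge f/(2n)$,

$$\sum_{j=1}^Da_j\theta^{-j}=\frac{\lambda\theta^{-D}}{1-\sqrt\theta}\sum_{j=1}^D\theta^{(D-j)/2}\le4(n/f)^2\lambda\,\theta^{-D}.$$

By Lemma 5.2, every procedure is executed at most $5(n/f)^2\lambda\theta^{-D}$ times in expectation. Multiplying by $t_v$ and summing gives (2). ∎

#### Proof of Theorem 2.5

All instances have the same source code. They differ only in the specifications and in some values of $H$.

*The fault-free instance.* Draw $\pi$, $H$ and a key $x^\star\in\{0,1\}^\kappa$ independently and uniformly. The arguments of procedure $u$ are pairs $(x,w)$ with $x\in\{0,1\}^\kappa$ and $w\in[n]^{d(u)-1}$. Write $wi$ for the word $w$ followed by $i$. The source code contains $y=\pi(x^\star)$ and the bits

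$$z_{u,wi}=\bigoplus_{s=1}^{t_u}H(x^\star,u,wi,s).$$

On $(x,w)$, implementation $i$ of $u$ returns $0$ if $\pi(x)\ne y$. Otherwise it calls every child $c$ on $(x,wi)$, receives answers $r_c$, and returns

$$z_{u,wi}\ \oplus\ \bigoplus_{s=1}^{t_u}H(x,u,wi,s)\ \oplus\ \bigoplus_cr_c. \tag{7}$$

In $I_0$, every specification is identically zero, so every implementation is correct. In all instances the input is $x^\star$ together with the empty word.

*The instance $I_v$.* Let $v_1,\dots,v_j=v$ be the path from the root to $v$. Independently draw uniform subsets $C_1,\dots,C_j\subseteq[n]$ of size $n-f$, and a uniform $s^\star\in[t_v]$. Call a word $w$ of length at most $j$ *good* if $w_l\in C_l$ for each of its positions $l$. The empty word is good.

Keep the source code and make two changes:

1. Flip $H$ at the points $(x^\star,v,w,s^\star)$ with $w\in[n]^j$ good. The resulting function is still uniformly distributed.
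2. For each $l\le j$ and each good $w\in[n]^{l-1}$, set $g_{v_l}(x^\star,w)=1$. All other values of the specifications remain zero.

Implementations of procedures off the path still return zero under true answers, so they remain correct. On $(x^\star,w)$, implementation $i$ of $v_l$ returns $\mathbb 1\{wi\text{ is good}\}$. For $l<j$, this bit enters (7) through the answer of $v_{l+1}$. For $l=j$, it enters through the flipped value of $H$. If $i\in C_l$, the bit equals $\mathbb 1\{w\text{ is good}\}=g_{v_l}(x^\star,w)$. Thus every $i\in C_l$ is correct, and Assumption 2.3 holds. The true value at the root is now $1$.

*Comparing the two runs.* Run the compiler and its program on $I_0$ and $I_v$ with the same coins. In $I_0$, the bits $z_{u,wi}$ are uniform and independent of $x^\star$, of $\pi$, and of the values of $H$ at other keys. As long as no query has contained $x^\star$, the key is uniform among the strings not yet tried. The compiler therefore makes a query containing $x^\star$ with probability at most $q2^{-\kappa}$. If it makes no such query, it outputs the same program in both instances.

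Let $Q_v$ be the number of queries of the form $H(x^\star,v,\cdot,\cdot)$ that the program makes on $I_0$. The run on $I_0$ is independent of $(C_1,\dots,C_j,s^\star)$, so each such point is flipped with probability at most $\theta^j/t_v$. If no queried point is flipped, the two runs return the same result. The result $0$ is true on $I_0$ and wrong on $I_v$. Hence

$$\delta\ \ge\ 1-\delta_0-q2^{-\kappa}-\mathbb E[Q_v]\,\theta^{d(v)}/t_v .$$

This gives $\mathbb E[Q_v]\ge(1-\delta_0-\delta-q2^{-\kappa})\,t_v\theta^{-d(v)}$. The variables $Q_v$ count disjoint sets of queries in the same run, so summing over $v$ proves (3). A runtime is the output of a $0$-query compiler, and its cost is at least its number of queries to $H$. ∎

#### Proof of Corollary 2.6

Take $v$ of depth $D$. With probability at least $1-\delta_0-q2^{-\kappa}$, the compiler neither abstains on $I_0$ nor queries $x^\star$. It then makes the same selection on $I_v$. The selected indices along the path to $v$ form one word of length $D$. Given the run on $I_0$, this word is good with probability $\theta^D$. If it is not good, the selected program returns $0$ on $I_v$, which is wrong. ∎

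#### Proof of Theorem 2.7

*Parameters.* Put $m=1+\lfloor\sqrt{\ln T/\ln L}\rfloor$ and use the blocks of Lemma 5.3. Every Check uses the rates $a_j=D\lambda$, where $\lambda=C_0L$ and $C_0$ is a large absolute constant. Define

$$K=2D^2\lambda,\qquad F=2n^2D^2T^{1/m},\qquad B=3FK^m\Lambda .$$

A *failure* occurs when a Check ends without an alarm although its base value is wrong. We first analyse the uncapped algorithm, stopped at the first failure.

*Invariants.* Before the first failure, every completed Eval has returned the true value, and every active set contains all correct implementations. We prove both claims by induction over time.

The first holds because Eval returns only after a Check without an alarm. For the second, consider a Resolve at $(v,x)$ that reaches its last line. Its calls into the block passed their checks, and its other calls were answered by Eval. All these answers are therefore true. The correct implementations return $g_v(x)$, and they form a strict majority of $A_v$. So only faulty implementations are removed.

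Consequently, until the first failure, each block $U$ behaves as a modular task whose outside calls receive true answers. Within $U$, Base is a deterministic function between evictions. The active sets of $U$ do not change during a Check in $U$. Conditionally on the past, each Check thus follows a run covered by Lemmas 5.1 and 5.2, unless it is interrupted by a failure in a lower block.

*Evictions.* An alarm in Eval starts a chain of Resolve steps. Each step is strictly deeper than the previous one, so there are at most $D$ of them. At the location of every alarm, two active implementations disagree under base answers. The last step therefore evicts at least one faulty implementation. A block without faulty active implementations raises no alarm. Hence at most $f|U|$ chains start in $U$ during the entire stopped run.

*Counting executions.* Let $U$ have top $u$, and let $N_u$ be the number of calls to $\mathrm{Eval}(u,\cdot)$. Fix $y\in U$ and put $j=d(y)-d(u)+1$. Procedure $y$ is executed in three ways:

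1. By checks started in Eval. There are at most $N_u+f|U|$ of them.
2. By checks started in Resolve at $y$ or at an ancestor of $y$. There are at most $n$ per step, hence at most $nDf|U|$.
3. By the first line of Resolve. This gives at most $n$ executions per step, hence at most $nDf|U|$.

As in (6), each of these checks executes $y$ at most $K\theta^{-j}$ times in conditional expectation. Also, $f(1+2nD)|U|\le F$. Summing the conditional expectations gives

$$\mathbb E[\text{executions of }y]\le K\theta^{-j}\left(\mathbb E[N_u]+F\right). \tag{8}$$

Let $\nu_y=\theta^{d(y)}\,\mathbb E[\text{executions of }y]$. If $u$ has a parent $u'$, then $N_u$ is at most the number of executions of $u'$, so (8) gives $\nu_y\le K(\nu_{u'}+F)$. In the root block, $\nu_y\le K(1+F)$. A path meets at most $m$ blocks and $K\ge2$, so

$$\nu_y\le K^m+F\,(K+\dots+K^m)\le3FK^m\qquad\text{for every }y. \tag{9}$$

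The expected cost of the stopped run is therefore at most $B$.

*Failure probability.* Every Check begins with an execution of its own. By (9) and $\theta>1/2$, the expected number of checks is at most $3FK^mT2^D$. By Lemma 5.1, each is the first failure with conditional probability at most $e^{-\lambda}$. Now

$$\ln(6FT2^D/\delta)=O(L),\qquad m\ln K\le(1+\sqrt L)\ln(2C_0L^3).$$

For a sufficiently large absolute constant $C_0$, the sum of these two quantities is at most $\lambda$. A failure then has probability at most $\delta/2$.

*The cap.* Halt with an arbitrary answer before the total cost would exceed $2B/\delta$. By Markov's inequality, this happens before any failure with probability at most $\delta/2$. The answer is thus true with probability at least $1-\delta$. The expected cost is at most $B+(\delta/2)(2B/\delta)=2B$.

Finally, $D\le L$, $K\le2C_0L^3$ and $L>e$. Our choice of $m$ gives

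$$T^{1/m}\le e^{\sqrt{\ln T\ln L}},\qquad K^m\le K\,e^{O(\sqrt{\ln T\ln L})}.$$

Substituting these into $2B$ yields (4). ∎

#### Proof of Theorem 2.8

The proof uses the decay of information through noisy gates, as in lower bounds for noisy formulas (Pippenger, 1988; Evans and Schulman, 1999). The additional difficulty is that faults belong to implementations, so a runtime can learn to avoid them. We make each fault rare enough that learning it is too expensive.

*The tree.* Take the complete $k$-ary tree of depth $D$, with $k=8^D$ and $t_v=k^{D-d(v)}$. Every level has total budget $W_0=k^{D-1}$, so $\Lambda\le D\theta^{-D}W_0$. It suffices to prove a lower bound of $2^DW_0/100$.

*The random library.* The arguments of $v$ are the words $w\in[n]^{d(v)-1}$. Put $\varepsilon=2^{-D-5}$ and draw, all independently:

- uniform bits $G_{v,w}$, which define the specifications $g_v(w)=G_{v,w}$;
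- a uniform index $i_v\in[n]$ for each procedure;
- bits $\zeta_{v,w}$ that equal $1$ with probability $\varepsilon$.

Define the error bits $e_{v,w,i}=\zeta_{v,w}\,\mathbb 1\{i=i_v\}$ and

$$Z_{v,w,i}=G_{v,w}\ \oplus\bigoplus_{c\text{ child of }v}G_{c,wi}\ \oplus\ e_{v,w,i}.$$

On $w$, implementation $i$ of $v$ calls every child on $wi$, and returns the XOR of the answers with $Z_{v,w,i}$. Only implementation $i_v$ can be faulty. An execution $(v,w,i)$ reveals only the bit $Z_{v,w,i}$.

Suppose that a runtime succeeds with probability at least $3/4$ at worst-case expected cost below $2^DW_0/100$. Stop it before its cost exceeds $2^{D-3}W_0$, and fix its coins optimally. By Markov's inequality, this gives a deterministic runtime that succeeds with probability at least $0.67$ on the random library. Let $S$ be the set of executions it makes, and let $N_v$ be the number of them that belong to $v$. The cost limit says that

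$$\sum_{j=1}^D\ \operatorname*{avg}_{v:\,d(v)=j}N_v\ \le\ 2^{D-3}. \tag{10}$$

*Step 1: few procedures are exposed.* Call $v$ *exposed* if $N_v>1/(2\varepsilon)$, or if some execution of $v$ in $S$ has error bit $1$. A new execution has error bit $1$ with conditional probability at most $\varepsilon$. Together with Markov's inequality, this gives $\mathbb P(v\text{ exposed})\le3\varepsilon\,\mathbb E[N_v]$.

Let $\xi$ be the sum over levels of the fraction of exposed procedures. By (10), $\mathbb E[\xi]\le3/256$. Thus $\xi\le1/4$ with probability at least $0.95$.

*Step 2: the root has no informative execution.* Define two notions together, from the leaves upwards:

- A call $(v,w)$ is *weak* if $v$ is not exposed and at most one execution $(v,w,i)\in S$ is informative.
- An execution $(v,w,i)\in S$ is *informative* if at most $k2^{-D-1}$ of its calls $(c,wi)$ are weak.

In particular, all executions of leaves are informative.

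Suppose that $\xi\le1/4$ and that some execution of the root is informative. Mark it, and draw a uniform root-to-leaf path $v_1,\dots,v_D$. Suppose that $2^{j-1}$ informative executions of $v_j$ are marked. If $v_{j+1}$ is not exposed and none of their calls to $v_{j+1}$ is weak, then each of these calls has two informative executions. Mark these $2^j$ distinct executions and continue.

The path meets an exposed procedure with probability at most $\xi\le1/4$. The marking meets a weak call with probability at most $\sum_{j<D}2^{j-1}2^{-D-1}<1/4$. So at least half of the leaves have $N_v\ge2^{D-1}$, contradicting (10). Hence, when $\xi\le1/4$, no execution of the root is informative.

*Step 3: many weak calls depend on the faulty implementation.* Condition on $G$, on $S$, and on the error bits of the executions in $S$. These data determine which calls are weak and which executions are informative. The runtime is deterministic, so its choice of $S$ carries no information beyond these bits. The likelihood of $(i_v)_v$ therefore factorises over procedures, and the indices $i_v$ remain independent.

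If $v$ is not exposed, the posterior probability that $i_v=i$ is proportional to $(1-\varepsilon)^{N_{v,i}}$, where $N_{v,i}$ counts the executions of implementation $i$ of $v$. This weight lies in $[1/2,1]$, so every index has posterior probability at least $1/(2n)$.

Call a weak call $(v,w)$ *noisy* if it has no informative execution, or if its informative execution uses $i_v$. Put $r=k2^{-D-3}/n=4^D/(8n)$. An uninformative execution has more than $k2^{-D-1}$ weak calls, all to different procedures. They are noisy independently, and the expected number of noisy ones is at least $2r$. By the Chernoff bound, fewer than $r$ are noisy with probability at most $e^{-r/4}$.

Since $|S|\le2^Dk^{D-1}$, a union bound applies for large $D$. With probability at least $0.99$, every uninformative execution has at least $r$ noisy calls.

*Step 4: uninformative executions reveal almost nothing.* Now condition instead on $S$, on the observed bits $Z$, and on all indices $i_v$. This includes everything the runtime sees. Given the indices, the error bits of distinct executions are independent. The posterior of $G$ is therefore proportional to a product with one factor for each execution in $S$. The factor of $(v,w,i)$ involves $G_{v,w}$ and the bits $G_{c,wi}$. Every call has at most one parent execution, so the factor graph is a forest.

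The *bias* of a distribution on a bit is the absolute difference of its two probabilities. For a call, let $b$ be the bias of its bit under the factors below it. For an execution, let $b$ be the bias that its factor, together with the factors below its calls, induces on $G_{v,w}$. Biases multiply under XOR of independent bits, and log-likelihood ratios from separate branches add. Hence

$$b(v,w,i)=\big(1-2\varepsilon\,\mathbb 1\{i=i_v\}\big)\prod_cb(c,wi), \tag{11}$$

$$\operatorname{artanh}b(v,w)\le\sum_{i:\,(v,w,i)\in S}\operatorname{artanh}b(v,w,i). \tag{12}$$

On the event of Step 3, we claim that every uninformative execution has bias at most $1/(100n)$. We argue from the leaves, where the claim is vacuous. Consider a noisy call. By (11), its informative execution, if there is one, has bias at most $1-2\varepsilon$. By induction, its other executions contribute at most $0.02$ to (12). The odds of its more likely value are thus at most $e^{0.04}(1-\varepsilon)/\varepsilon$, so its bias is at most $1-\varepsilon$.

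An uninformative execution has at least $r$ noisy calls. By (11), its bias is at most

$$(1-\varepsilon)^r\le\exp\left(-2^D/(256n)\right)\le1/(100n)$$

for large $D$. This proves the claim.

With probability at least $0.94$, the events of Steps 1 and 3 both hold. Then every execution of the root is uninformative by Step 2, and (12) bounds the posterior bias of the root value by $0.02$. The expected posterior bias is therefore at most $0.08$, and the runtime succeeds with probability at most $0.54$. This contradicts the lower bound of $0.67$. ∎

### 5.2 Proofs of the Supporting Lemmas

**Lemma 5.1 (Detection).** *Suppose that, for every procedure and every argument, at least a fraction $\theta$ of the active implementations are right. If $\mathrm{Base}(v,x)\ne g_v(x)$, then $\mathrm{Check}(v,x)$ raises no alarm with probability at most $\exp(-1/R)$, where $R=\sum_{j=1}^D1/a_j$.*

The estimate is a form of the resistance bound for percolation on trees (Lyons, 1992). We give a direct proof.

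*Proof.* Letting the audit continue after an alarm does not change whether an alarm occurs, and it makes the trials of each audit independent. Put $R_j=\sum_{l=j}^D1/a_l$, so that $a_jR_j\ge1$. We show by downward induction on $j$ that a level-$j$ trial on a call with a wrong base value leads to an alarm with probability at least $\theta/(a_jR_j)$.

With probability at least $\theta$, the trial draws an implementation that is right on the argument. Condition on such a draw. If all its calls receive true answers, it returns the true value, and an alarm is raised. This is always the case at a leaf, and in particular when $j=D$.

Otherwise one of its calls has a wrong base value. Unless an alarm has already been raised, this call is audited at level $j+1$. By induction and Poisson thinning, that audit raises an alarm with probability at least $1-e^{-y}$, where

$$y=\frac{a_{j+1}}{\theta a_j}\cdot\frac{\theta}{a_{j+1}R_{j+1}}=\frac1{a_jR_{j+1}}.$$

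Since $1-e^{-y}\ge y/(1+y)=1/(a_jR_j)$, the induction is complete.

At level $1$, the number of trials that lead to an alarm is Poisson with mean at least $(a_1/\theta)\cdot\theta/(a_1R_1)=1/R$. ∎

**Lemma 5.2 (Audit cost).** *Let $u$ be a descendant of $v$, or $v$ itself, and put $j=d(u)-d(v)+1$. For every library, the expected number of executions of $u$ during $\mathrm{Check}(v,x)$ is at most $1+\sum_{l=1}^ja_l\theta^{-l}$.*

*Proof.* Let $v=u_1,\dots,u_j=u$ be the path from $v$ to $u$. Each trial at $u_{l-1}$ starts at most one audit at $u_l$. The expected number of trials at $u_l$ is therefore at most

$$\prod_{s=1}^l\frac{a_s}{\theta a_{s-1}}=a_l\theta^{-l}.$$

A trial at any $u_l$, including its base answers but excluding its sub-audits, executes $u$ at most once. So does the initial call to Base. There are no other executions of $u$. ∎

**Lemma 5.3 (Blocks).** *For every integer $m\ge1$, the tree can be partitioned into connected blocks of size at most $DT^{1/m}$, so that every root-to-leaf path meets at most $m$ blocks.*

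*Proof.* Let $s(v)$ be the size of the subtree rooted at $v$. Define the rank of $v$ as the largest $r\in\{0,\dots,m-1\}$ with $s(v)\ge T^{r/m}$. A node of rank $r$ then has $s(v)\le T^{(r+1)/m}$. Let the blocks be the maximal connected sets of nodes of equal rank.

The rank does not increase along a path from the root, so each such path meets at most $m$ blocks. In a block of rank $r$, consider the nodes that have no child in the block. Their subtrees are disjoint, each has at least $T^{r/m}$ nodes, and all lie in a subtree with at most $T^{(r+1)/m}$ nodes. There are therefore at most $T^{1/m}$ such nodes. The block is covered by the paths from its top to these nodes, and each of these paths has at most $D$ nodes. ∎
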